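# A Logarithmic Threshold for Bounded-Variable Query Evaluation

Claude

*Autonomous unpublished manuscript*

### Tree Circuits, Counting Quantifiers, and Aggregates

**Abstract.** We study how complex a $k$-variable first-order query may be if it is to be evaluated in time $|\varphi|^{O(1)}m^{k-\varepsilon}$ on structures with $m$ tuples. The best known general algorithm takes $2^{O(|\varphi|)}m^{k-\varepsilon_k}$ time, which beats $m^k$ only for formulas shorter than a fixed multiple of $\log m$.

For every $k\ge2$ and every constant $c$, we give a deterministic algorithm running in time $|\varphi|^{O(1)}m^{k-\varepsilon}$ on sentences of *breadth* at most $c\log m$, where $\varepsilon=1/\mathrm{poly}(c)$ for fixed $k$. The breadth is the size of the largest Boolean combination directly below a quantifier, written as a tree. The algorithm is unconditional and works over every signature.

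Under the low-dimensional $k$-Orthogonal Vectors hypothesis, this range is optimal: breadth $\omega(\log m)$ is hard over every signature other than the finite unary ones. Our method also handles counting quantifiers, and fixed queries with sums, minima and maxima over polynomially bounded weights.

## 1 Introduction

A first-order query with $k$ variables ($\mathsf{FO}^k$) can be evaluated in $O(|\varphi|n^k)$ time on a structure with $n$ elements [19]. Nakamura and Uezato [17] asked when the exponent $k$ can be lowered on sparse structures with $m$ tuples. Their dichotomy gives time $2^{O(|\varphi|)}m^{k-\varepsilon}$ for $k\le3$ and for unary signatures. It declares all other cases hard, assuming the Sparse MAX-3-SAT hypothesis.

That hypothesis has since been refuted, along with the hyperclique hypothesis [2, 11, 13]. Lampis and Lu [16] then showed that the hard side of the dichotomy is false: for every $k\ge3$, all of $\mathsf{FO}^k$ can be evaluated in time $2^{O(|\varphi|)}m^{k-\varepsilon_k}$.

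What remains of the barrier is the exponential factor. It comes from expanding the body of each quantifier into disjunctive normal form. Consider the formula
$$\exists z\; f\bigl(R_1(x,z),\dots,R_d(x,z),\ S_1(z,y),\dots,S_d(z,y),\ T_1(x,y),\dots,T_d(x,y)\bigr),\tag{1}$$
where $f$ is a Boolean formula of size $O(d)$. For $d=100\log m$, the expansion can be far more expensive than exhaustive search. Yet logarithmic size is the natural scale, since it is the length of a few machine words. For instance, (1) can ask for triangles whose $d$-bit edge labels XOR to zero, or for orthogonal vectors in dimension $d$.

**Main Question.** *Up to what formula size can $\mathsf{FO}^k$ be evaluated in $|\varphi|^{O(1)}m^{k-\varepsilon}$ time for some $\varepsilon>0$?*

### 1.1 Our contribution

We locate the threshold for every $k\ge2$ and every signature. We measure a formula by its *breadth* $\mathrm{br}(\varphi)$, defined in §2. A tree-represented formula has $\mathrm{br}(\varphi)\le|\varphi|$, and formulas of small breadth can be arbitrarily long and deeply nested. We write $\mathsf{EP}^k$ for the existential positive fragment.

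**Theorem (Main Dichotomy; see Theorem 2).** *Fix $k\ge2$, a signature $\mathsf S$, and a class $\mathcal F$ with $\mathsf{EP}^k[\mathsf S]\subseteq\mathcal F\subseteq\mathsf{FO}^k[\mathsf S]$.*

- *For every $c\ge1$, sentences of $\mathcal F$ of breadth at most $c\log m$ can be evaluated deterministically in $|\varphi|^{O(1)}m^{k-\varepsilon}$ time, where $\varepsilon=1/\mathrm{poly}(c)$.*
- *Suppose that $\mathsf S$ is infinite or has a non-unary symbol. Assuming the low-dimensional $k$-OV hypothesis, no bound $|\varphi|^{O(1)}m^{k-\varepsilon}$ with $\varepsilon>0$ holds for breadth $\omega(\log m)$.*

The first part is the new result. The second adapts a reduction from [17]. The technical contributions are these:

- We prove a *shrinking lemma* for computations on trees over a finite alphabet (Lemma 7). It writes a computation as a short signed sum of computations that are smaller by a constant factor. The identity may fail on a small set of inputs, and a second sum of small computations detects that set.
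- By iterating the lemma, we count accepting inputs for every tree computation of size $O(\log N)$ on $(k-1)$-dimensional tables of side $N$, in time $O(N^{k-\varepsilon})$ (Theorem 4). The base case is the rectangular $k$-wise matrix product of Bringmann and Gorbachev [9].
- The counts are exact and the alphabet is arbitrary. We therefore also obtain algorithms for counting quantifiers (Theorem 5) and for fixed aggregate queries with polynomially bounded weights (Theorem 9).

*Remark.* We improve the dependence on the formula. For a fixed first-order sentence, we do not improve the saving $\varepsilon_k$ of [16]. Sharing inside the body of a single quantifier is charged after unfolding; see §7.3.

### 1.2 Related work

#### 1.2.1 Query evaluation after the refutations

The closest result is that of Lampis and Lu [16]. They also achieve linear dependence on $|\varphi|$ for disjunction-free formulas, and for formulas that requantify their variables in a restricted order. The paper [21] reaches all of $\mathsf{FO}^k$ through a calculus of $(k-1)$-ary relations, again with an exponential translation. Our treatment of sparse $k$-ary atoms in §6 follows [16].

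Alman and Vassilevska Williams [3] gave truly subcubic algorithms for Exact Triangle and the min-plus product. Bringmann and Gorbachev [9] extended these to weighted hypercliques. Those results concern particular predicates on the labels of a tuple, namely linear equations and inequalities. Theorem 4 allows any predicate computed by a finite automaton or by a formula of linear size. Like their listing algorithm, it uses a product of one higher order to examine many small groups of tuples at once.

#### 1.2.2 The polynomial method

Our overall strategy comes from the polynomial method [20, 1, 4, 12]: group the inputs, and evaluate a short representation on all groups by a rectangular product. Low-degree approximations of De Morgan formulas have been used in this way for satisfiability counting [15].

Three ingredients of the shrinking lemma also have precedents. Truncating an expansion so that it is exact on typical inputs appears in work on matrix rigidity [5]. Accompanying an approximation by an error detector appears in [7]. The partition of a tree into pieces with small boundary is standard [14].

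### 1.3 Organization

Section 2 fixes notation, and §3 states the results precisely. Section 4 proves the lower bound. Sections 5 and 6 prove the upper bounds. Section 7 gives extensions and an open problem.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. For a condition $\chi$, we let $[\chi]$ be $1$ if it holds and $0$ otherwise. Logarithms are binary. The number $k\ge2$ is fixed, and hidden constants may depend on it. We use the word RAM with words of logarithmic length.

A structure is given by its number $n$ of elements and the lists of its tuples. There are $m\ge2$ tuples in total, and arities are unrestricted. Formulas are represented as directed acyclic graphs (DAGs) of size $|\varphi|$. We allow negation and all binary connectives, including XOR. The logic $\mathsf C^k$ extends $\mathsf{FO}^k$ by the quantifiers $\exists^{\ge d}$. The fragment $\mathsf{EP}^k$ uses only $\wedge$, $\vee$ and $\exists$.

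Call a formula *narrow* if it has at most $k-1$ free variables, and *wide* otherwise. Every formula that starts with a quantifier is narrow. The *skeleton* of a subformula $Qx\,\psi$ is obtained by unfolding $\psi$ into a tree, stopping at narrow formulas and at atoms. The *breadth* $\mathrm{br}(\varphi)$ is the largest number of narrow leaves in a skeleton of $\varphi$.

We use two facts from [17]. First, for an $\mathsf{FO}^k$-sentence, one can delete isolated elements in $O(|\varphi|m)$ time so that $n\le|\varphi|m+k$. Second, over a fixed finite unary signature, $\mathsf{FO}^k$ can be evaluated in $O(|\varphi|n)$ time.

The main algorithm relies on the following theorem. Here $x_{-i}$ is the tuple $x$ with its $i$-th coordinate omitted.

**Theorem 1 (Bringmann and Gorbachev [9, Theorem 1.1]).** *For every $k\ge2$ there is $\alpha_k>0$ with the following property. Given arrays $A_1,\dots,A_k$ of word-size integers, indexed by $[M]^{k-1}\times[H]$ with $H\le M^{\alpha_k}$, one can compute*
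$$\sum_{z\in[H]}\ \prod_{i=1}^kA_i(x_{-i},z)\qquad\text{for all }x\in[M]^k$$
*deterministically in time $M^k\log^{O(1)}M$.*

In the problem $k$-OV, we are given sets $V_1,\dots,V_k\subseteq\{0,1\}^d$ of $n$ vectors each. We must decide whether there are $v_i\in V_i$ such that every coordinate is zero in at least one $v_i$.

**Hypothesis (low-dimensional $k$-OV; see [8, 17]).** *For every $\varepsilon>0$ there is $c$ such that $k$-OV with $d\le c\log n$ cannot be solved in $O(n^{k-\varepsilon})$ time.*

This hypothesis was usually derived from SETH, which has been refuted [18]. We know of no refutation of the hypothesis itself. Only our lower bound uses it.

## 3 The Threshold: Precise Statement and Technical Overview

For a function $\beta$, let $\mathcal F\text{-MC}_\beta$ be model checking for $\mathcal F$, restricted to instances with $\mathrm{br}(\varphi)\le\beta(m)$.

**Theorem 2 (Dichotomy).** *Fix $k\ge2$, a signature $\mathsf S$, and a class $\mathcal F$ with $\mathsf{EP}^k[\mathsf S]\subseteq\mathcal F\subseteq\mathsf{FO}^k[\mathsf S]$.*

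**Tractable cases.** *$\mathcal F\text{-MC}_\beta$ is solvable deterministically in $|\varphi|^{O(1)}m^{k-\varepsilon}$ time in either of the following cases:*

- *$\mathsf S$ is finite and unary. Then we may take $\varepsilon=k-1$.*
- *$\beta(m)\le c\log m$ for a constant $c\ge1$. Then we may take $\varepsilon=a\,c^{-\kappa}$, where $a,\kappa>0$ depend only on $k$.*

**Hard cases.** *Let $\mathsf S$ be infinite or contain a non-unary symbol, and let $\beta(m)/\log m\to\infty$. Assuming the low-dimensional $k$-OV hypothesis, $\mathcal F\text{-MC}_\beta$ is not solvable in $|\varphi|^{O(1)}m^{k-\varepsilon}$ time for any $\varepsilon>0$.*

The following table compares the ranges in which an exponent below $k$ is guaranteed, for tree-represented $\mathsf{FO}^k$-sentences over arbitrary signatures.

| | Variables | Formulas |
|---|---|---|
| Nakamura and Uezato [17] | $k=2,3$ | size at most $c\log m$, for *some* $c>0$ |
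| Lampis and Lu [16] | $k\ge3$ | size at most $c\log m$, for *some* $c=c(k)>0$ |
| Theorem 2 | $k\ge2$ | breadth at most $c\log m$, for *every* $c$ |

### 3.1 Technical overview of the lower bound

**Theorem 3 (§4).** *Let $\mathsf S$ be infinite or contain a non-unary symbol, let $\beta(m)/\log m\to\infty$, and let $0<\varepsilon<1$. Suppose that $\mathsf{EP}^k[\mathsf S]\text{-MC}_\beta$ is solvable in $|\varphi|^{O(1)}m^{k-\varepsilon}$ time on tree-represented sentences. Then, for every $c$, $k$-OV with $d\le c\log n$ is solvable in $O(n^{k-\varepsilon/2})$ time.*

Orthogonality in dimension $d$ is expressed by a skeleton with $O(d)$ unary leaves. We encode these leaves in one binary relation, using two variables and constant breadth.

### 3.2 Technical overview of the upper bounds

Fix $q\ge2$. A *cylinder* is a function $[N]^k\to[q]$ that ignores at least one coordinate. It is given by a table with $N^{k-1}$ entries.

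A *tree circuit* is a rooted tree in which every inner node has two children. Each leaf carries a cylinder, and each inner node carries a map $[q]^2\to[q]$. At a point $x\in[N]^k$, values are computed from the leaves to the root. A final map $[q]\to\{0,1\}$ gives the output $F(x)$. Different leaves may ignore different coordinates.

**Theorem 4 (§5).** *Fix $k,q\ge2$. There are $a\in(0,1]$ and $\kappa>0$ with the following property. Given $N\ge2$, $c\ge1$ and a tree circuit $F$ with at most $c\log N$ nodes, one can compute*
$$\sum_{x_k\in[N]}F(x_1,\dots,x_k)\qquad\text{for all }x_1,\dots,x_{k-1}\in[N]$$
*deterministically in time $(c\log N)^{O(1)}N^{k-ac^{-\kappa}}$.*

**Theorem 5 (§6).** *Fix $k\ge2$. There are $a\in(0,1]$ and $\kappa>0$ with the following property. Let $N\ge\max(n,2)$ and $c\ge1$. A $\mathsf C^k$-sentence $\varphi$ with $\mathrm{br}(\varphi)\le c\log N$ can be evaluated deterministically in time*
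$$(|\varphi|\,c\log N)^{O(1)}\bigl(N^{k-ac^{-\kappa}}+m\bigr).$$

In both theorems, $c$ is part of the input and need not be constant.

To prove Theorem 4, we cut the last coordinate into short segments and sum $F$ over each segment. If $F$ is small enough, Theorem 1 does this in polylogarithmic time per segment.

Otherwise we cut the tree into pieces and guess the behaviour of some of them. A piece has only a constant number of possible behaviours, however large it is. So at most points, a constant fraction of the guesses is right. We do not know which guesses these are, but inclusion–exclusion lets us use them anyway. The result is a short signed sum of smaller computations, on which we recurse. The segments containing a point with too few right guesses are found by a second recursive call, and are then recomputed directly.

## 4 Hardness: Reducing $k$-OV to $\mathsf{EP}^k$ of Logarithmic Breadth

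*Proof of Theorem 3.* Take an instance with $1\le d\le c\log n$, and put $r=k+d$. On the disjoint union of $V_1,\dots,V_k$, let $U_i=V_i$ for $i\le k$. Let $U_{k+j}$ consist of the vectors whose $j$-th coordinate is zero. As in [17], the instance is positive exactly when
$$\exists x_1\cdots\exists x_k\ \Bigl(\bigwedge_{i=1}^kU_i(x_i)\ \wedge\ \bigwedge_{j=1}^d\bigvee_{i=1}^kU_{k+j}(x_i)\Bigr)\tag{2}$$
holds. This sentence is available if $\mathsf S$ has infinitely many unary symbols.

Otherwise $\mathsf S$ has a non-unary symbol $R$, which simulates a binary relation by $E(x,y)=R(x,y,\dots,y)$. Add a directed path $p_0\to p_1\to\dots\to p_r$. Add an edge $v\to p_j$ whenever the vector $v$ belongs to $U_j$.

The longest walk ending at $p_j$ has length $j$, and the longest walk starting there has length $r-j$. No edge enters a vector. Hence, for $j\in[r]$, the element $p_j$ is the only one at which a walk of length $j$ ends and a walk of length $r-j$ starts.

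By alternating two variables, these two properties are expressed by existential conjunctive formulas $\mathrm{In}_j(y)$ and $\mathrm{Out}_{r-j}(y)$ of size $O(r)$. In (2), replace $U_j(x)$ by
$$\exists y\,\bigl(E(x,y)\wedge\mathrm{In}_j(y)\wedge\mathrm{Out}_{r-j}(y)\bigr),$$
where $y$ is another of the $k$ variables. This formula defines $U_j\cup\{p_{j-1}\}$. The effect is to add an all-ones vector to each $V_i$. That does not change the answer, since in a solution such a vector can be replaced by any member of $V_i$.

In both cases the sentence is a tree of size $O(r^2)$ and breadth at most $k(d+1)$, and $n\le m\le O(nd)$. For large $n$ we have $k(d+1)\le\beta(m)$. The assumed algorithm therefore solves the instance in time $n^{k-\varepsilon}\log^{O(1)}n$. ∎

## 5 Counting for Tree Circuits via Rectangular $k$-wise Products

We now prove Theorem 4. Throughout the section, $F$ is a tree circuit with at most $\ell=c\log N$ nodes.

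### 5.1 Pieces and summaries

Let $Y$ be a connected set of nodes. A *hole* of $Y$ is a node outside $Y$ whose parent is in $Y$. We call $Y$ a *piece* if it has at most two holes.

Fix a point $x$. If we assign values to the holes of a piece $Y$, we can evaluate its top node. The resulting map $\sigma_Y(x)\colon[q]^2\to[q]$ is the *summary* of $Y$ at $x$. Arguments that correspond to no hole are ignored. Let $\Gamma$ be the set of all such maps, and put $G=|\Gamma|=q^{q^2}$.

The summary $\sigma_Y(x)$ is determined by the values at $x$ of the leaves in $Y$. If $Y$ is partitioned into pieces, then their summaries determine that of $Y$.

**Lemma 6.** *Let $b\ge1$ be real. A piece $Y$ with $p$ nodes can be partitioned in polynomial time into at most $6p/b+13$ pieces of at most $b$ nodes each.*

*Proof.* While more than $b$ nodes of $Y$ remain, choose a lowest node whose remaining subtree has more than $b$ nodes. Mark it and remove that subtree. This marks at most $p/b$ nodes, and each component of the unmarked nodes of $Y$ has at most $b$ nodes.

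Also mark the parents of the holes of $Y$. Then close the marked set under lowest common ancestors, which at most doubles its size. We obtain $\mu\le2p/b+4$ marked nodes, all in $Y$.

The parts are the marked singletons and the components of the unmarked nodes. A singleton has at most two holes. All holes of a component are marked. If it had two, their lowest common ancestor would be marked and would lie in the component, which is impossible. So all parts are pieces.

The top of a component is either the top of $Y$ or a child of a marked node. Hence there are at most $3\mu+1\le6p/b+13$ parts. ∎

A *test of type $(s,w)$* is a function $[N]^k\to\{0,1\}$ of the form
$$x\mapsto\Phi\bigl(\sigma_{Y_1}(x),\dots,\sigma_{Y_j}(x)\bigr),$$
where $j\le s$ and the $Y_i$ are disjoint pieces with at most $w$ nodes in total. We store the pieces and the truth table of $\Phi$, which has at most $G^s$ entries.

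An *$(s,w)$-sum* is a sum, with signs $\pm1$, of at most $2^s$ tests of type $(s,w)$. The whole tree is a piece, so $F$ is a test of type $(1,\ell)$.

### 5.2 Shrinking a test

Choose an integer $h\ge2$ such that
$$eh\,(1-1/G)^{h-1}\le1/16,$$
and put $B=24h+13$ and $\gamma=1/(4B)$. These constants depend only on $q$.

**Lemma 7 (Shrinking).** *Let $\theta$ be a test of type $(s,w)$, where $s\ge1$ is an integer and $w\ge4hs$. For each $g\in\Gamma^{hs}$ there are functions $P_g$ and $W_g$ on $[N]^k$ with the following properties.*

1. *Each is a signed sum of at most $G^{hs}$ tests of type $(Bs,(1-\gamma)w)$.*
2. *$W_g$ takes non-negative integer values, and $W_g(x)=0$ implies $P_g(x)=\theta(x)$.*
3. *For every $x$, the average of $W_g(x)$ over all $g$ is at most $16^{-s}$.*

*Given $\theta$ and $g$, both sums can be written down in time $G^{hs}G^{Bs}\ell^{O(1)}$, provided that $w\le\ell$.*

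*Proof.* If the pieces of $\theta$ have at most $w/2$ nodes in total, take $P_g=\theta$ and $W_g=0$. Assume that they have more, and put $v=hs$.

**Refining the pieces.** Apply Lemma 6 to every piece, with $b=w/(4v)\ge1$. This gives at most $24v+13s=Bs$ pieces, and $\theta$ is a function of their summaries.

Call a piece *large* if it has at least $w/(4Bs)$ nodes. The other pieces have at most $w/4$ nodes together, so the large ones have more than $w/4=vb$. There are therefore at least $v$ large pieces. Choose $v$ of them, and let $\sigma_1,\dots,\sigma_v$ be their summaries. Omitting any $s$ of the chosen pieces removes at least $w/(4B)=\gamma w$ nodes.

**The approximation.** For $I\subseteq[v]$, let $\theta_I$ be obtained from $\theta$ by replacing $\sigma_j$ with the constant $g_j$ for every $j\in[v]\setminus I$. For $J\subseteq[v]$, put
$$\Delta_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\theta_I .$$
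Möbius inversion gives $\theta=\theta_{[v]}=\sum_{J\subseteq[v]}\Delta_J$. We define
$$P_g=\sum_{|J|<v-s}\Delta_J,\qquad\qquad W_g=\sum_{|J|=v-s}\ \prod_{j\in J}[\sigma_j\ne g_j].$$

Each term in these sums is a test that omits at least $s$ of the chosen pieces. Each sum has at most $3^v\le G^v$ terms. This proves property 1. Filling in the truth tables entry by entry gives the time bound.

**Correctness.** Say that $j$ is *wrong* at $x$ if $\sigma_j(x)\ne g_j$. If some $j\in J$ is not wrong, then $\theta_I(x)=\theta_{I\cup\{j\}}(x)$ for all $I$. The terms of $\Delta_J(x)$ then cancel in pairs.

If $W_g(x)=0$, then fewer than $v-s$ indices are wrong. Every $J$ with $|J|\ge v-s$ thus contains an index that is not wrong, and $\Delta_J(x)=0$. Hence $P_g(x)=\theta(x)$, which proves property 2.

**The average.** For fixed $x$ and uniformly random $g$, the indices are wrong independently, each with probability $1-1/G$. The expectation of $W_g(x)$ is
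$$\binom{hs}{s}\Bigl(1-\frac1G\Bigr)^{(h-1)s}\le\Bigl(eh\Bigl(1-\frac1G\Bigr)^{h-1}\Bigr)^{s}\le16^{-s}.$$
This proves property 3. ∎

### 5.3 Summing small tests

With $\alpha=\min(\alpha_k,1)$, put
$$\eta=\frac{\alpha}{2\log(4Gq^{4h})},\qquad L=\eta\log N.$$
Then $\eta<1$ and
$$(4Gq^{4h})^{L}=N^{\alpha/2}\le N^{1/2}.\tag{3}$$

Let $D$ be an integer with $1\le D\le2^L$. Cut $[N]$ into $\lceil N/D\rceil$ consecutive intervals of length $D$, the last possibly shorter. A *$D$-segment* is a set of points whose first $k-1$ coordinates are fixed and whose last coordinate ranges over one interval. The *$D$-segment sums* of a function are its sums over these $O(N^k/D)$ sets.

**Lemma 8.** *If $s\le L$, $w\le4hL$ and $D\le2^L$, then the $D$-segment sums of an $(s,w)$-sum $f$ can be computed in time $\ell^{O(1)}N^k/D$.*

*Proof.* A test of type $(s,w)$ depends on at most $w$ leaves. List the assignments of values to those leaves that make it true. This writes the test as a sum of at most $q^w$ products of indicators $[A(x)=u]$, with each $A$ a cylinder.

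In each product, group the indicators by a coordinate that they ignore. We obtain
$$f(x)=\sum_{\rho=1}^{R}\ \prod_{i=1}^kA_{i,\rho}(x_{-i}),\qquad R\le2^sq^w,$$
where the factors take values in $\{0,1,-1\}$.

Put $M=\lceil N/D\rceil$, so that $M\ge N^{1/2}$ by (3). Write $x_k=(y-1)D+z$ with $y\in[M]$ and $z\in[D]$. For $i<k$, set $A_{i,\rho}=0$ when $x_k>N$. The sum of $f$ over the segment $(x_1,\dots,x_{k-1},y)$ is now a sum, over pairs $(\rho,z)$, of products of $k$ factors. The $i$-th factor ignores $x_i$ for $i<k$, and the last factor ignores $y$.

This is a product of the form in Theorem 1. By (3), its inner dimension satisfies
$$RD\le(4q^{4h})^L\le N^{\alpha/2}\le M^{\alpha}.$$
Cut the range of each of $x_1,\dots,x_{k-1}$ into at most $D$ parts of size at most $M$, and pad with zeros. We obtain at most $D^{k-1}$ instances of Theorem 1. Each is prepared and solved in time $M^k\ell^{O(1)}$. Since $M\le2N/D$, the bound follows. ∎

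### 5.4 Combining the lemmas

*Proof of Theorem 4.* Choose an integer $\Lambda\ge B$ with $2^\Lambda\ge4G^h$. Set
$$r=\bigl\lceil\gamma^{-1}\ln(c/\eta)\bigr\rceil,\qquad s_i=\Lambda^i\bigl\lfloor L/\Lambda^r\bigr\rfloor,\qquad w_i=(1-\gamma)^i\ell\qquad(0\le i\le r).$$
Then $s_i\le L$ for all $i$, and $w_r\le L$.

Put $\kappa=\gamma^{-1}\ln\Lambda$ and $a=\eta^{1+\kappa}/\Lambda$. Since $\Lambda^r\le\Lambda(c/\eta)^\kappa$, we have
$$2^{s_0}\ge\tfrac12N^{ac^{-\kappa}}.\tag{4}$$
If $s_0=0$, then by (4) exhaustive evaluation already meets the claimed bound. Assume that $s_0\ge1$.

**Claim.** *There is $K=\ell^{O(1)}$ such that, for $0\le i\le r$ and $D\le2^{s_i}$, the $D$-segment sums of any $(s_i,w_i)$-sum can be computed in time $4^{r-i}KN^k/D$.*

We use downward induction on $i$. If $w_i\le4hL$, which includes the case $i=r$, we apply Lemma 8.

Otherwise $w_i>4hs_i$, so Lemma 7 applies. Write $s=s_i$, $s'=s_{i+1}=\Lambda s$, $w'=w_{i+1}$ and $K'=4^{r-i-1}K$. The choice of $\Lambda$ gives
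$$Bs\le s',\qquad 4^sG^{hs}\le2^{s'}.\tag{5}$$
Let $f=\sum_\theta\pm\,\theta$ be the given sum. We proceed in three steps.

**Step 1: choose the guesses.** Consider a test $\theta$ of $f$ and a vector $g\in\Gamma^{hs}$. By (5), the function $W_{\theta,g}$ from Lemma 7 is an $(s',w')$-sum. Compute its segment sums recursively, with the larger segment length $2^{s'}$. Adding them gives $\sum_xW_{\theta,g}(x)$.

Do this for all $\theta$ and $g$. By property 3 of Lemma 7, we can choose for each $\theta$ a vector $g(\theta)$ whose total is at most $16^{-s}N^k$. By (5), these recursive calls together take time at most
$$2^sG^{hs}\cdot K'N^k/2^{s'}\ \le\ K'N^k/2^s\ \le\ K'N^k/D.$$

**Step 2: sum the approximation.** Put
$$P=\sum_\theta\pm P_{\theta,g(\theta)},\qquad W=\sum_\theta W_{\theta,g(\theta)},$$
where the signs in $P$ are those in $f$. By (5), both are $(s',w')$-sums. Compute their $D$-segment sums recursively, in time $2K'N^k/D$.

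If $W$ sums to zero on a segment, then every $W_{\theta,g(\theta)}$ vanishes on it, by non-negativity. So $f=P$ on that segment, and we have its sum.

**Step 3: repair the other segments.** The function $W$ takes non-negative integer values. Hence the number of remaining segments is at most
$$\sum_xW(x)\le2^s16^{-s}N^k=8^{-s}N^k.$$
Evaluate $f$ directly at all their points, at a cost of $2^s\ell^{O(1)}$ per point. Since $D^2\le4^s$, this takes time
$$8^{-s}N^k\cdot D\cdot2^s\ell^{O(1)}\le\ell^{O(1)}N^k/D.$$

It remains to account for preparing the calls and reading their results. By (3) and (5), the input of each call is written in time $(2G)^{s'}\ell^{O(1)}\le N^{1/2}\ell^{O(1)}$. This is at most $\ell^{O(1)}$ times the number of segments in that call. All the calls together have $O(N^k/D)$ segments.

Thus the work outside the recursive calls is at most $KN^k/D$, for a suitable $K=\ell^{O(1)}$ independent of $i$. The total is at most $(3K'+K)N^k/D\le4^{r-i}KN^k/D$, which proves the claim.

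Apply the claim to $F$ with $i=0$ and $D=2^{s_0}$, and add the segment sums along the last coordinate. Since $4^r=O(c^{O(1)})$, the theorem follows from (4). ∎

## 6 $\mathsf C^k$ Model Checking via Tree Circuits

*Proof of Theorem 5.* Identify the universe with $[n]$ and valuations with points of $[n]^k$.

Let $Z$ be the set of valuations that satisfy at least one wide atom of $\varphi$. A wide relational atom contains all $k$ variables, so each tuple of its relation accounts for at most one valuation. A wide equality occurs only if $k=2$, and it has $n$ satisfying valuations. Hence $|Z|\le|\varphi|(m+n)$. By scanning and sorting, we list $Z$ together with the wide atoms that are true at each of its points.

We compute the truth tables of all narrow subformulas from the bottom up. Each table has at most $n^{k-1}$ entries. Narrow atoms are read from the input, and narrow Boolean combinations are computed entry by entry.

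Now consider a subformula $Qx\,\psi$, and name the variables so that $x=x_k$. For each of the quantifiers $\exists$, $\forall$ and $\exists^{\ge d}$, it suffices to know the numbers
$$\sum_{x_k\in[n]}[\psi(x_1,\dots,x_k)].\tag{6}$$

Let $\psi^0$ be the skeleton with every wide atom replaced by false. It agrees with $\psi$ outside $Z$. Propagate the constants and absorb negations into adjacent gates or the output map. The result is a constant, or a tree circuit over a two-letter alphabet with at most $\mathrm{br}(\varphi)$ leaves. It can be built in polynomial time by simplifying from the bottom of the DAG upwards. Its leaves are narrow, so they are cylinders whose tables are already known.

The sums of a constant are immediate. Otherwise, extend the tables arbitrarily from $[n]$ to $[N]$, and take the conjunction with the cylinder $[x_k\le n]$. This circuit has at most $3c\log N$ nodes. Theorem 4, applied with $3c$, gives the sums (6) for $\psi^0$.

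Finally, for each point of $Z$, add the difference $[\psi]-[\psi^0]$ to the corresponding sum. This yields (6) for $\psi$. There are at most $|\varphi|$ quantifiers, so the time bound follows after dividing $a$ by $3^\kappa$. ∎

*Proof of Theorem 2.* The hard cases follow from Theorem 3.

For the tractable cases, first delete isolated elements so that $n\le|\varphi|m+k$. Finite unary signatures are then covered by the bound of [17] recalled in §2. If $\beta(m)\le c\log m$, apply Theorem 5 with $N=\max(n,m)=O(|\varphi|m)$. The running time is $|\varphi|^{O(1)}m^{k-ac^{-\kappa}}\log^{O(1)}m$. Halving $a$ absorbs the logarithmic factors. ∎

## 7 Further Consequences and Open Problems

### 7.1 Queries with aggregates

In a *weighted structure*, each listed tuple carries a natural number, and all other tuples have weight zero. We define *aggregate terms* by
$$t::=R(\bar x)\mid d\mid[x=y]\mid t+t\mid t\mathbin{\dot-}t\mid t\mathbin{\&}t\mid[t\le t]\cdot t\mid\textstyle\sum_xt\mid\min_xt\mid\max_xt .$$
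Here $R(\bar x)$ is the weight of a tuple, $d$ is a natural number, $\dot-$ is subtraction truncated at zero, and $\&$ is bitwise conjunction. Aggregates and comparisons may be nested arbitrarily.

**Theorem 9.** *Fix $k\ge2$, a constant $c$, and an aggregate term $t$ with $k$ variables, at most $k-1$ of them free. There is $\varepsilon>0$ with the following property. If $N\ge\max(n,2)$ and all weights are at most $N^c$, then the table of $t$ can be computed deterministically in time $O(N^{k-\varepsilon}+m\log^{O(1)}N)$.*

*Proof.* All values of subterms have $O(\log N)$ bits. Define narrow terms as for formulas, and let $Z$ be the set of valuations at which some wide atom is nonzero. As in §6, we compute the tables of the narrow subterms from the bottom up. Only an aggregate of some term $u$ over a variable, say $x_k$, needs an argument.

Let $\lambda$ be a table of $O(\log N)$-bit numbers that does not depend on $x_k$. We claim that, for all $x_1,\dots,x_{k-1}$, we can count the values of $x_k$ with $u\le\lambda$, and likewise those with $u\mathbin{\&}\lambda\ne0$.

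Replace the wide atoms in the skeleton of $u$ by zero. Each of the two conditions is then a fixed predicate on a constant number of known narrow terms and $\lambda$. The graphs of the allowed arithmetic operations are recognized by finite automata that read binary expansions in parallel. Such relations are closed under Boolean operations and projection [10]. So a fixed deterministic automaton recognizes the predicate.

Feed this automaton its input one bit at a time. Every input bit is a cylinder, so the run is a tree circuit with $O(\log N)$ nodes over a fixed alphabet. Apply Theorem 4, padding and correcting on $Z$ as in §6. This proves the claim.

Taking $\lambda=2^j$ in the second condition counts how often the $j$-th bit of $u$ is set. These counts determine $\sum_{x_k}u$. For the first condition, $\min_{x_k}u$ is the least $\lambda$ with a positive count, and $\max_{x_k}u$ is the least $\lambda$ with count $n$. We find these by binary search on all entries in parallel. Each aggregate thus needs $O(\log N)$ counts. ∎

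For example, the term $\min_z(A(x,z)+B(z,y))$ is the min-plus product. So the truly subcubic bound of [3] for polynomially bounded entries is a special case, although with a much smaller saving.

### 7.2 Beyond logarithmic breadth

The saving in Theorem 5 decreases only polynomially in $c$. A superpolylogarithmic speed-up therefore survives past the threshold.

**Corollary 10.** *For every $k\ge2$ there is $\delta>0$ such that $\mathsf{FO}^k$-sentences of breadth at most $\log^{1+\delta}m$ can be evaluated in time $|\varphi|^{O(1)}m^k/2^{\Omega(\sqrt{\log m})}$.*

*Proof.* Take $\delta=1/(2\kappa)$ and $c=\log^\delta m$ in Theorem 5, with $N$ as in the proof of Theorem 2. Then $m^{ac^{-\kappa}}=2^{a\sqrt{\log m}}$, which dominates the polylogarithmic factors. ∎

### 7.3 Sharing inside a skeleton

Narrow subformulas, and in particular all quantified ones, may be shared freely in Theorems 2 and 5. Shared wide subformulas are unfolded when the breadth is measured, and this can increase their size exponentially. The proof needs the tree structure because it cuts a circuit into large pieces with boundaries of constant size. A general Boolean circuit has no such partition.

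**Question 1.** Fix $k\ge2$ and $c\ge1$. Can every DAG-represented $\mathsf{FO}^k$-sentence of size at most $c\log m$ be evaluated in $O(m^{k-\varepsilon})$ time, for some $\varepsilon=\varepsilon(k,c)>0$?

## References

[1] A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. SODA 2015.

[2] J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.

[5] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[7] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM* 57(5), 2010.

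[8] K. Bringmann, A. Cassis, N. Fischer, and M. Künnemann. A structural investigation of the approximability of polynomial-time problems. ICALP 2022.

[9] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

[10] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 1960.

[11] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[12] T. M. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov–Smolensky. SODA 2016.

[13] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[14] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM Journal on Computing* 26(2), 1997.

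[15] V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis, and I. C. Oliveira. Algorithms and lower bounds for De Morgan formulas of low-communication leaf gates. CCC 2020.

[16] M. Lampis and Y. Lu. The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017, 2026.

[17] Y. Nakamura and Y. Uezato. A fine-grained dichotomy for bounded-variable query evaluation. arXiv:2610.04573, 2026.

[18] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[19] M. Y. Vardi. On the complexity of bounded-variable queries. PODS 1995.

[20] R. Williams. Faster all-pairs shortest paths via circuit complexity. STOC 2014.

[21] A calculus of (k−1)-ary relations for k-variable first-order queries over relations of unbounded arity. arXiv:2612.24969, 2026.
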